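# ON THE ROLE OF MEMORY TO ACHIEVE GLOBAL CONVERGENCE FOR AFFINE COVARIANT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper shows that the missing convergence theory for natural level functions reflects a general obstruction. Consider a deterministic iteration that is affine covariant, is invariant under translations and under one sign change of the unknowns, and has finitely many internal states. In each step it may use finitely many evaluations of the function and its derivatives, within a distance bounded in terms of the Newton increment. In dimension $n\ge3$, every such iteration with measurable rules fails to converge, from some initial point and state, for some diffeomorphism of $\mathbb R^n$. This remains true if the iteration is given a global bound on the affine covariant curvature. Nothing is assumed about search directions, order or continuity. With such a bound, one stored previous iterate suffices for global convergence.

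## 1. INTRODUCTION

Newton's method for $F(x)=0$ does not notice when $F$ is replaced by $AF$ with a nonsingular matrix $A$. The "natural level functions" of Deuflhard [5], [6] carry this *affine covariance* over to the choice of stepsizes. They change from step to step, however, and Ascher and Osborne [2] found that cycles can result.

Bock, Kostina and Schlöder [3] excluded two-cycles by their restrictive monotonicity test (RMT), which they interpreted as an error control for the Newton path. To obtain global convergence they proposed back projections onto this path, and they suggested higher order and trust region variants. Potschka [10], [11] later proved convergence of backward step control for tolerances below a threshold that depends on the problem. The question behind these developments is whether *some* strategy of this kind converges for every regular problem, as the classical line search on $\|F\|^2$ does.

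The present paper gives a negative answer for $n\ge3$, for the whole class of one-step methods of Definition 1. The class contains practical damping strategies, but also back projections, Runge–Kutta steps, and steps that have no relation to the Newton direction. The proof has two parts. Finitely many evaluations cannot keep the iterates exactly on a Newton path. Any fixed error, however small, can then be amplified to divergence without increasing the curvature bound.

The closest earlier impossibility theorems concern scalar complex equations. Wasilkowski [12] treats stationary iterations with a fixed amount of linear information, and McMullen [8] treats rational iterations for polynomials. Their functions may have critical points. Here all Jacobians are nonsingular and the classical line search solves every problem, so the failure is the price of covariance. The proof borrows the idea of a resisting oracle [9], and it is related in spirit to traps for finite automata in labyrinths [4].

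## 2. AFFINE COVARIANT ONE-STEP METHODS

We write $J=F'$ and $\Delta x=-J(x)^{-1}F(x)$, and we use Euclidean norms. Let $\mathcal F_\omega$ be the set of $C^\infty$ diffeomorphisms of $\mathbb R^n$ onto $\mathbb R^n$ whose curvature $\Gamma(x):=J(x)^{-1}F''(x)$ satisfies

$$\|\Gamma(x)[\xi,\eta]\|\le\omega\|\xi\|\,\|\eta\|\quad\text{for all }x,\xi,\eta. \tag{1}$$

Such a map has compact level sets and exactly one zero $x^\star$. The Newton path $F^{-1}(\lambda F(x^0))$, $1\ge\lambda\ge0$, leads from any $x^0$ to $x^\star$. Gronwall's inequality gives

$$\|J(x)^{-1}J(z)\|\le e^{\omega\|z-x\|}. \tag{2}$$

A method that is affine covariant and invariant under translations of $x$ sees $F$ only through the normalized map

$$F_x(\xi):=J(x)^{-1}F(x+\xi),$$

whose squared norm is the natural level function.

**Definition 1 (one-step method)** *A one-step method for $\mathcal F_\omega$ has a finite set $\Sigma$ of states and an order $r\ge1$. Given an iterate $x$ and a state $\sigma$, it evaluates the $r$-jet of $F_x$ (the value and the derivatives up to order $r$) at points $\xi_0=0,\xi_1,\xi_2,\dots$. It then returns a step $d$ and a state $\sigma^+$, and continues from $(x+d,\sigma^+)$. Every decision is a Borel function of $\sigma$ and of the values obtained so far in the current step. For all $F\in\mathcal F_\omega$, $x$ and $\sigma$ we require:*

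- **(A1)** *The step ends after finitely many evaluations.*
- **(A2)** *All $\|\xi_j\|$ and $\|d\|$ are at most $\rho(\|\Delta x\|)$, for some fixed nondecreasing function $\rho:[0,\infty)\to(0,\infty)$.*
- **(A3)** *With $Q=\operatorname{diag}(1,-1,\dots,-1)$, replacing $(F,x)$ by $(F\circ Q,Qx)$ replaces $(d,\sigma^+)$ by $(Qd,\sigma^+)$.*

The rules, the set $\Sigma$ and the function $\rho$ may depend on $n$ and $\omega$. The number of evaluations per step need not be bounded.

**Theorem 1 (no global convergence)** *Let $n\ge3$ and $\omega>0$. For every one-step method for $\mathcal F_\omega$ there are $F\in\mathcal F_\omega$, $x^0\in\mathbb R^n$ and $\sigma^0\in\Sigma$ such that*

$$\inf_k\|x^k-x^\star\|>0\qquad\text{and}\qquad \sup_k\ \omega\|\Delta x^k\|\le h_n,$$

*where $h_n$ depends only on $n$.*

The proof occupies Sections 3 to 5. Some comments on the scope of the theorem come first.

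1. Terminating stepsize searches along $\Delta x$, with $0<t\le1$, satisfy (A1) and (A2). They satisfy (A3) if their tests use a fixed weighted $\ell_p$ norm. This includes the practical RMT [3, (12)]. Scalars passed to the next step, such as a stepsize or a curvature estimate, are allowed if they are stored in a finite format.

2. Back projections under the contraction monitor of [3] stay within a multiple of $\|\Delta x\|$. By (2), a fixed number of unmonitored back projections or explicit Runge–Kutta stages also satisfies (A2). Trust region steps for the natural level function are covered as well.

3. In particular, the strategy with back projections and restarts of [3, Section 7] is not globally convergent on $\mathcal F_\omega$ if the projections are stopped by a rule admitted in Definition 1, however strict that rule may be.

## 3. A MODEL PROBLEM

We write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Constants in $O(\cdot)$ depend only on $n$, while those in $O_M(\cdot)$ may also depend on the method. A map with nonsingular Jacobian is called *tame* if $\Gamma=O(1)$.

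We shall apply the method only to tame diffeomorphisms. These lie in $\mathcal F_{\omega_0}$ for some $\omega_0=\omega_0(n)$, and after a dilation of $x$ we may assume $\omega=\omega_0$. All iterates will have $\|\Delta x\|\le2$, which gives $h_n=2\omega_0$. We put

$$R:=\rho(2),\qquad B:=|\Sigma|\,R.$$

We also fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,\frac12]$ and $\kappa=1$ on $[1,\infty)$.

**Lemma 1 (criteria for tameness)**

1. *If $F$ is tame and $\Theta'$, $(\Theta')^{-1}$, $\Theta''$ are $O(1)$, then $F\circ\Theta$ is tame.*
2. *Let $F=e^{-s}(1,G(s,y))$. Assume that $\partial G_i/\partial y_i>0$, that all first and second derivatives of $G_i$ are $O(\partial G_i/\partial y_i)$, and that at each point $\partial G/\partial y$ is triangular for some ordering of the indices. Then $F$ is tame.*

**Proof.** The curvature of $F\circ\Theta$ is $(\Theta')^{-1}(\Gamma[\Theta'\cdot,\Theta'\cdot]+\Theta'')$. In the second case $\zeta=\Gamma[\xi,\eta]$ solves

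$$\zeta_s=-\xi_s\eta_s,\qquad G'\zeta=G''[\xi,\eta]-\xi_sG'\eta-\eta_sG'\xi .$$

Dividing row $i$ by $\partial G_i/\partial y_i$ leaves a unit triangular system for $\zeta_y$ with bounded coefficients. □

Our model is the tame map

$$P(s,y):=e^{-s}(1,y).$$

Its Newton increment is $e_1$ everywhere, and its Newton paths are the lines $y=\text{const}$. For every $a\in\mathbb R^n$ there is a nonsingular $A_a$ with $P(x+a)=A_aP(x)$. Hence all points of the model look alike to the method. The map $P$ has no zero, but half of it can be completed to a problem of our class.

**Lemma 2 (completion of a half space)** *For every $s_0$ there is a tame diffeomorphism of $\mathbb R^n$ that equals $P$ for $s\le s_0$.*

**Proof.** By translation we may take $s_0=0$. Choose a smooth $f$ with $f'<0$, $f(s)=e^{-s}$ for $s\le0$, and $f(s)=\frac12+\frac14s^{-1/4}$ for $s\ge1$. Choose a smooth $\mu>0$ that is constant on $(-\infty,0]$ and has $\mu(t)=t$ for $t\ge\frac12$. With $\nu=(1+\|x\|^2)^{1/2}$ let

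$$\tau(x):=f(s)-\nu^{1/4}\kappa(s/\nu),\qquad F(x):=(\tau,\ \mu(\tau)y).$$

We have $\tau_s\le f'<0$, and $\tau(\cdot,y)$ maps $\mathbb R$ onto $\mathbb R$. So $F$ is a diffeomorphism. For unit vectors $\xi,\eta$, the vector $\zeta=\Gamma[\xi,\eta]$ solves

$$\tau'\zeta=\tau''[\xi,\eta],\qquad \mu\,\zeta_y=\mu''(\tau'\xi)(\tau'\eta)\,y+\mu'\big((\tau'\xi)\eta_y+(\tau'\eta)\xi_y\big).$$

Where $s<\nu/2$ we have $\mu=\tau=f$, so $\zeta_y=O(|f'|/f)$ and $\zeta_s=O(|f''/f'|)$ are bounded. Where $s\ge\nu/2$ we have $\tau'=O(\nu^{-3/4})$, $\tau''=O(\nu^{-7/4})$ and $1/\tau_s=O(\nu^{5/4})$. This gives $\zeta_y=O(\nu^{-1/2})$, and then $\zeta_s=O(1)$. □

**Lemma 3 (motion on an axis)** *Suppose that on the ball of radius $R$ around an iterate $x=(\bar s,\theta)$ we have $F=e^{-s}(1,G)$, where $G(s,2\theta-y)=2c-G(s,y)$ for a constant vector $c$. Then $\Delta x=e_1$, and the step is a multiple of $e_1$.*

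**Proof.** From $G(s,\theta)=c$ we get $\Delta x=e_1$. The symmetry gives a nonsingular $A$ with $F(x+Q\xi)=AF(x+\xi)$ for $\|\xi\|\le R$. So $(F,x)$ and $(F\circ Q,Qx)$ have the same normalized map on this ball. By (A2) and (A3), $d=Qd$. □

A *model step* is a step for which the normalized map equals that of $P$ on the ball of radius $R$. By Lemma 3 it has the form $d=w(\sigma)e_1$ with $|w(\sigma)|\le R$, and $\sigma^+$ depends only on $\sigma$.

Suppose that the sum of $w$ over some cycle of the map $\sigma\mapsto\sigma^+$ is not positive. Start on this cycle at $s=-B-R$, for the map of Lemma 2 with $s_0=0$. All iterates then have $s\le-R$, and Theorem 1 holds.

From now on we therefore assume that every cycle has a positive sum. A run of model steps consists of complete cycles and at most $|\Sigma|$ other steps. Hence

$$\text{a run of consecutive model steps decreases } s \text{ by at most } B. \tag{3}$$

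For a state $\sigma$ on a cycle, consider the infinite past of model steps that runs through this cycle and arrives at $(0,\sigma)$. Let $Z_\sigma$ consist of the origin and all evaluation points of these steps. This set is locally finite and lies in $\{s\le B+R\}$.

## 4. LOSS OF THE NEWTON PATH

We now disturb the model so that the method enters the disturbed region on one Newton path and leaves it on another. Put $T:=B+3R+2$. Let $\tilde P$ be the map of Lemma 2 with $s_0=T+2R+B+1$.

**Lemma 4 (unavoidable error)** *Either the conclusion of Theorem 1 holds, or for each state $\sigma$ on a cycle there is a diffeomorphism $\Phi=\Phi_\sigma$ with the following properties.*

1. *$\|\Phi(x)-x\|\le1$, $\|\Phi'-I\|\le\frac12$ and $\|\Phi''\|\le1$.*
2. *$\Phi$ is the identity near $Z_\sigma$ and for all sufficiently negative $s$. It is a translation for $s\ge T$.*
3. *Applied to $\tilde P\circ\Phi$ from $(0,\sigma)$, the method reaches a first iterate $x^N$ with $s\ge T+R+B$. No component of the $y$-part $\delta_\sigma$ of $\Phi(x^N)$ is zero.*

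**Proof.** The construction has two parameters, $u\in\mathbb R^{n-1}$ and $b\in\mathbb R^n$. We restrict $b$ to a ball so small that

$$\Phi(x)=x+\kappa(s-T+1)\,b$$

satisfies property 1 with half the stated bounds. Write $\Phi^u:=\Phi+(0,u)$. The maps $P\circ\Phi^u$ and $P\circ\Phi$ differ by a constant matrix. So every value returned to the method is a fixed continuous function of the $r$-jets of $\Phi^u$ at the iterate and at the evaluation point.

*Construction.* Run the method on $\tilde P\circ\Phi$ from $(0,\sigma)$ until an iterate has $s\ge T+R+B$, and modify $\Phi$ during the run. Whenever the method asks for a new point $q\in\{s<T\}\setminus Z_\sigma$, first add to $\Phi$ a smooth bump that makes all entries of the $r$-jet of $\Phi^u$ at $q$ rational. Its support is a compact subset of $\{s<T\}$ that avoids $Z_\sigma$ and all earlier evaluation points.

Since the rationals are dense, the $j$-th bump can be made as small as we like in the $C^{j+2}$ norm. We choose the bumps so that their sum converges in $C^\infty$ and property 1 is preserved. Then $\tilde P\circ\Phi$ is a tame diffeomorphism at all times and in the limit, and its increments $\Delta x=(\Phi')^{-1}e_1$ at the iterates concerned have norm at most $2$.

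If the run never ends, it is the run of the method on the limit map. By (A1) it has infinitely many steps. Its iterates stay in the closed half space $s\le T+R+B$, which does not contain the zero, so Theorem 1 holds. We may thus assume that for all $(b,u)$ the run ends at some $x^N$. Only finitely many bumps have then been used, and property 2 holds.

*Choice of the parameters.* Count $x^N$ as the last evaluation point. The jets of $\Phi^u$ at the evaluation points $q$ are of three types:

- (i) $(q+(0,u),I,0,\dots,0)$, if $q\in Z_\sigma$;
- (ii) $(q+(0,u)+b,I,0,\dots,0)$, if $q$ lies in $\{s\ge T\}$;
- (iii) a rational jet otherwise.

No step involves both (i) and (ii), because these two sets are more than $2R$ apart. Let step $k$ be the last one with an evaluation of type (i). Let $q'$ be the first point of type (ii) after it, and let $q'$ belong to step $k'>k$.

Describe the part of the run from the beginning of step $k$ to the choice of $q'$ by a *record*. It lists the initial state and, for each evaluation, the point of $Z_\sigma$ or the rational jet. There are only countably many records. Given the record and $u$, we can replay the rules and recover the relative positions of all these evaluation points and of $q'$. One of the points is a known element of $Z_\sigma$. Therefore

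$$q'=U(u),$$

where $U$ belongs to a countable family of Borel functions that is independent of $b$, of $u$ and of the bumps. (Set $U=0$ where a replay does not fit the record.)

Put $z:=\Phi^u(q')=U(u)+(0,u)+b$. Record the run from the beginning of step $k'$ to $x^N$ in the same way, noting for type (ii) only the type. The jet at such a point $q$ is $(z+q-q',I,0,\dots,0)$, and the rules determine $q-q'$ from the preceding values. So this record and $z$ suffice for a replay. Hence the $y$-part of $\Phi^u(x^N)$ equals $V(z)$, with $V$ in a second fixed countable family of Borel functions. We obtain

$$\delta_\sigma=V\big(U(u)+(0,u)+b\big)-u .$$

For fixed $U$, $V$ and $i$, the set $\{(z,u):V_i(z)=u_i\}$ has Lebesgue measure zero. For fixed $u$, the map $b\mapsto z$ is a translation. By Fubini's theorem, the pairs $(b,u)$ for which some $U$, $V$, $i$ give a vanishing component form a null set. Any admissible pair outside this set gives property 3. □

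## 5. AMPLIFICATION OF THE ERROR

We may now assume the second alternative of Lemma 4. Let $\mathcal D$ be the finite set of the vectors $\delta_\sigma$. Choose $E\ge T$ such that all evaluation points in property 3, including $x^N$, have norm at most $E$, and such that every $\Phi_\sigma$ is the identity for $s\le-E$. Put $W:=E+R+1$.

### 5.1. THE MAP ALONG A TUBE

Fix any sequence $\delta^0,\delta^1,\dots$ in $\mathcal D$. We construct scalar functions $g_i(s,y)$, $i=1,\dots,n-1$, for a map of the form

$$e^{-s}\big(1,\ g_1(s,y_1),\ \dots,\ g_{n-1}(s,y_{n-1})\big). \tag{4}$$

In each stage some components are magnified around the axis on which the method moves. The axis is shifted by the error $\delta^j$, and the magnification is then undone around the new axis. Meanwhile another component keeps the residual away from zero. This is where $n\ge3$ is used.

Let $S_0$ be large. Stage $j\ge0$ is the interval $[S,2S]$ with $S=2^jS_0$. Divide it into ten equal intervals $I_0,\dots,I_9$, and let

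$$\lambda_k(s):=\kappa\big(10(s-S)/S-k\big),$$

which rises from $0$ to $1$ on $I_k$. The index $i=2$ is *active* in odd stages, and all other indices are active in even stages. For active $i$ put $\beta_i=20S$ and $a_i=\lambda_1-\lambda_8$. For the other indices put $\beta_i=0$ and $a_i=0$.

A stage begins with vectors $\theta$ and $c$. With $\delta=\delta^j$, it passes on

$$\theta_i^+=\theta_i+\delta_i,\qquad c_i^+=c_i+e^{\beta_i}\delta_i .$$

Stage $0$ begins with $\theta=0$, $c_2=e^{10S_0}$, and $c_i=e^{5S_0}$ for $i\ne2$.

Let $\psi$ be the odd function with $\psi'(y)=\exp\int_0^{|y|}\kappa(t-W)\,dt$. It satisfies $\psi(y)=y$ for $|y|\le W$, and $\psi'',\psi'''=O(\psi')$. For each $i$ consider the profiles

$$h_0=\sinh(y-\theta_i),\quad h_1=\psi(y-\theta_i),\quad h_2=\delta_i+\psi(y-\theta_i^+),\quad h_3=\delta_i+\sinh(y-\theta_i^+).$$

Put $h=h_0+\lambda_3(h_1-h_0)+\lambda_5(h_2-h_1)+\lambda_6(h_3-h_2)$ and

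$$g_i(s,y):=\begin{cases}c_i+e^{\beta_i\lambda_2}\sinh(y-\theta_i), & s\in I_0\cup I_1\cup I_2,\\ c_i+e^{\beta_i}h(s,y), & s\in I_3\cup\dots\cup I_6,\\ c_i^++e^{\beta_i(1-\lambda_7)}\sinh(y-\theta_i^+), & s\in I_7\cup I_8\cup I_9.\end{cases}\tag{5}$$

For $s\le S_0$ let $g_i(s,\cdot)=g_i(S_0,\cdot)$ and $a_i=0$. The pieces fit together smoothly, and each $g_i(s,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Denote its zero by $y_i^*(s)$ and its derivative there by $A_i(s)$. The *tube* $\mathcal T$ is the union over all stages of the closed boxes $[S,2S]\times\{\|y-\theta\|_\infty\le W\}$.

**Lemma 5 (estimates)** *If $S_0$ is large enough, independently of the sequence $(\delta^j)$, then:*

1. *All derivatives of $g_i$ of orders one to three are $O(\partial_yg_i)$.*
2. *On each stage, $\frac92S\le\log A_i(s)\le21S$.*
3. *If $(s,y)\in\mathcal T$ and $a_i(s)<1$, then $\epsilon_i(s)(y_i-y_i^*(s))\ge1$. The sign $\epsilon_i(s)=\pm1$ is constant on each interval where $a_i<1$.*

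**Proof.** The first claim is clear in the first and third lines of (5), since $\beta_i\lambda_k$ has bounded derivatives. In the second line $h$ is a convex combination of two profiles, so the claim holds for pure $y$-derivatives. All profiles and their derivatives are $O_M(\cosh(y-\theta_i))$, and $\cosh(y-\theta_i)=O_M(\partial_yh)$. So the derivatives that involve $s$ are $O_M(\partial_yh/S)$, which is at most $\partial_yh$ for large $S_0$.

The set $\mathcal D$ is finite and its vectors have no zero component. By induction, each stage begins with $\log|c_i|=5S+O_M(1)$ for active $i$, and with $\log|c_i|=10S+O_M(1)$ for the others. Indeed, an active index ends the stage with $\log|c_i^+|=20S+O_M(1)$, where the error term is governed by $\mathcal D$ alone. The other $c_i$ change only by $O_M(1)$.

In the second line of (5), $\partial_yh$ is comparable to $(1+h^2)^{1/2}$, so $A_i$ is comparable to $(c_i^2+e^{2\beta_i})^{1/2}$, with factors $O_M(1)$. In the other two lines the corresponding formula is exact. This proves the second claim.

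Where $a_i<1$, the exponential factor in (5) equals $1$. For $|y-\theta_i|\le W+1$, the function $g_i$ then differs by $O_M(1)$ from $c_i$ or $c_i^+$, whichever appears in (5), and so has the same sign. This sign can change only within an active stage, while $a_i=1$. The third claim follows. □

### 5.2. COMPLETION TO A DIFFEOMORPHISM

The map (4) has no zero. We supply one outside the tube, with a curvature bound that does not depend on $W$, $S_0$ or $\mathcal D$.

**Lemma 6 (completion of the tube)** *For large $S_0$ there is a tame diffeomorphism $F^\sharp$ of $\mathbb R^n$ that equals (4) on $\mathcal T$.*

**Proof.** By Lemma 5, the functions $y_i^*$ and $\log A_i$ have first and second derivatives $O(1)$.

*Step 1: inserting a hyperbolic sine.* We drop the index $i$. For $|t|\le1$, the derivative $\partial_yg(s,y^*+t)$ is comparable to $A$ with factors $O(1)$. So there is $\varepsilon\in(0,1)$, independent of the method, with $|g(s,y^*+t)|\ge2\varepsilon A$ for $\frac12\le|t|\le1$. For $p\ge0$ and $v\in\mathbb R$ let

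$$D(s,p,v):=\big(1-\kappa(|v|-p)\big)\,\varepsilon Ae^{-p}\sinh v+\kappa(|v|-p)\,g(s,\,y^*+v-p\operatorname{sgn}v).$$

We claim that $D_v>0$ and that all first and second derivatives of $D$ are $O(D_v)$. This is immediate where $\kappa$ equals $0$ or $1$. In the zone $\frac12\le|v|-p\le1$, all these derivatives are $O(A)$. There the two functions being combined have $v$-derivatives comparable to $A$, and the term of $D_v$ containing $\kappa'$ is nonnegative by the choice of $\varepsilon$. The claim follows.

Let $\pi(p):=p\,\kappa(p/2)$, which vanishes for $p\le1$ and equals $p$ for $p\ge2$. Put

$$\hat g(s,p,v):=\kappa(p)\,D(s,\pi(p),v)+(1-\kappa(p))\,g(s,y^*+v).$$

For $p\le1$, the two functions combined here differ only where $|v|\le1$, and by $O(A)$. So the claim also holds for $\hat g$. It is an increasing diffeomorphism of $\mathbb R$ in $v$, and

$$\hat g=\varepsilon Ae^{-p}\sinh v\quad\text{if } p\ge2 \text{ and } |v|\le p, \tag{6}$$

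$$\hat g=g(s,\,y^*+v-\pi(p)\operatorname{sgn}v)\quad\text{if } p=0 \text{ or } |v|\ge\pi(p)+1. \tag{7}$$

*Step 2: choosing $p$.* Let $H_i(s):=\log(\varepsilon A_i(s))-s$. For large $S_0$, Lemma 5 gives $H_i\ge\max(s,S_0)$ for all $s$, and $H_i\le21s$ for $s\ge S_0$. Put $i'=2$ for $i\ne2$, and $2'=1$. Thus $a_i>0$ implies $a_{i'}=0$. For $v\in\mathbb R^{n-1}$ define

$$p_i(s,v):=H_i(s)\big(1-a_i(s)\,\kappa(|v_{i'}|/s)\big),\qquad \hat G_i(s,v):=\hat g_i(s,p_i(s,v),v_i),$$

where $p_i=H_i$ for $s\le S_0$. For $s\ge S_0$, the first and second derivatives of the factor in parentheses are $O(1/s)$. So those of $p_i$ are $O(1)$.

At any $s$, an inactive component of $\hat G(s,\cdot)$ depends only on its own variable. An active one depends in addition on one inactive variable. Hence $\hat G$ satisfies the hypotheses of Lemma 1, part 2, and each $\hat G(s,\cdot)$ is a bijection. By (6),

$$e^{-s}\hat G_i(s,v)=\sinh v_i\quad\text{if }\|v\|\le s/2. \tag{8}$$

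*Step 3: the first component.* Choose a smooth odd $\varphi$ with $\varphi'>0$ and $\varphi(t)=e^t$ for $t\ge1$. With $q(v):=2+2(1+\|v\|^2)^{1/2}$ put

$$\hat F(s,v):=\big(e^{-q}\varphi(q-s),\ e^{-s}\hat G(s,v)\big).$$

Where $q-s>1$, this is $e^{-s}(1,\hat G)$, which is tame. Where $q-s<2$, (8) applies. In the coordinates $t=q-s$ and $v$, the map is then $(e^{-q(v)}\varphi(t),\sinh v_1,\dots,\sinh v_{n-1})$. Its Jacobian is triangular, and the first and second derivatives of each component are bounded by a constant times the diagonal entry. By Lemma 1, part 1, $\hat F$ is tame there as well.

To see that $\hat F$ is bijective, prescribe a value $(\alpha,Y)$. For each $v$, the first equation has exactly one solution $s(v)$.

- If $\alpha\le0$, then $q-s(v)\le0$, and the remaining equations read $\sinh v_i=Y_i$.
- If $\alpha>0$, put $\bar s=-\log\alpha$. Either $s(v)=\bar s$, or both $q-s(v)$ and $q-\bar s$ are less than $1$ and (8) applies at both points. In each case the remaining equations read $e^{-\bar s}\hat G(\bar s,v)=Y$.

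Both systems have exactly one solution, so $\hat F$ is a diffeomorphism.

*Step 4: return to the variables $y$.* Let $F^\sharp(s,y):=\hat F(s,v)$ with

$$v_i=y_i-y_i^*(s)+\epsilon_i(s)\,\pi\big(H_i(s)(1-a_i(s))\big).$$

The last term is zero where $a_i=1$. This shear is smooth and has bounded first and second derivatives, so $F^\sharp$ is a tame diffeomorphism.

Let $(s,y)\in\mathcal T$. By Lemma 5, every index $l$ with $a_l=0$ has $|v_l|\ge H_l+1>s$. Therefore $q-s>1$, and $p_i=H_i(1-a_i)$ for all $i$. Lemma 5 and (7) now give $\hat G_i=g_i(s,y_i)$. □

### 5.3. PROOF OF THEOREM 1

We take $F=F^\sharp\circ\Theta$. The map $\Theta$ will consist of translated copies of the maps $\Phi_\sigma$, in disjoint slabs, and will be a translation between these slabs. Then $\|\Theta'-I\|\le\frac12$ and $\|\Theta''\|\le1$, so $F$ is a tame diffeomorphism.

We choose the copies and the vectors $\delta^j$ while the method runs. Any partial choice can be completed to such an $F$, and later choices will not change any value already obtained. We describe positions by $z^k=\Theta(x^k)$, and we take $S_0$ large compared with $B+E+R$.

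By (5), $F^\sharp$ equals $P$ up to a constant matrix on the part of $\mathcal T$ over $I_4$. The same is true over $I_5$ within distance $R$ of the axis $y=\theta^+$. Begin with $\Theta=\mathrm{id}$, at the point of the axis $y=0$ over the midpoint of $I_4$ in stage $0$, and in a state on a cycle.

Suppose that in stage $j$ the iterate $z^k$ lies on the axis $y=\theta$ and is the first one at or beyond the midpoint of $I_4$. If $j>0$, consider the first iterate that lay at least $B+R$ beyond the left end of $I_4$. By (3), all steps since then have been model steps. After at most $|\Sigma|$ of them the state was on a cycle. Hence $\sigma=\sigma^k$ is on a cycle, and every earlier evaluation point either belongs to $x^k+Z_\sigma$ or lies more than $E$ behind $x^k$ in the $s$-direction. For $j=0$ there are no earlier evaluations.

By property 2 of Lemma 4, the replacement

$$\Theta(x)\ \longleftarrow\ \Theta(x)+\Phi_\sigma(x-x^k)-(x-x^k)$$

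therefore changes no earlier value. We make this replacement and put $\delta^j:=\delta_\sigma$.

Near all points now evaluated, $F(x)$ equals $(P\circ\Phi_\sigma)(x-x^k)$ up to a constant matrix. So the method repeats the $N$ steps of Lemma 4. It arrives on the axis $y=\theta^+$, at least $R+B$ beyond the disturbed slab.

From the end of this slab to $I_4$ of the next stage, each $g_i-c_i^+$ is odd about $\theta_i^+$ within distance $R$. By Lemma 3 the iterates remain on the new axis. They cannot come within distance $R$ of the slab again, because steps have length at most $R$ and, by (3), the stretch of model steps in between cannot be crossed backwards.

If the iterates reach the midpoint of the next $I_4$, we repeat the construction. If they never do, we leave $\Theta$ as it is and choose the remaining $\delta^j$ in $\mathcal D$ arbitrarily.

In both cases every iterate has $\|\Delta x^k\|\le2$ and lies in the closed set $\Theta^{-1}(\mathcal T)$. The first component of $F$ is positive on this set, so the set has positive distance from $x^\star$. □

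**Remark** If the iterates pass through all stages, then $\|F(x^k)\|\to\infty$, since on the tube an inactive component has modulus $e^{10S-s+O_M(1)}$. The accuracy of the method affects only $S_0$, not the curvature of $F$.

## 6. VARIATIONS THAT DO CONVERGE

Multistep methods are mentioned in [3] as candidates for following the Newton path. They do escape Theorem 1. The following scheme is classical Newton continuation [1], [6], written as a two-step recursion. Put $Y^0=F(x^0)$ and

$$\begin{aligned}Y^k&=F(x^{k-1})+J(x^{k-1})(x^k-x^{k-1}),\qquad k\ge1,\\ t^k&=\min\big(1,\ (8\omega\|J(x^k)^{-1}Y^k\|)^{-1}\big),\\ x^{k+1}&=x^k-J(x^k)^{-1}\big(F(x^k)-(1-t^k)Y^k\big),\end{aligned}\tag{9}$$

with $t^k=1$ if $Y^k=0$. The scheme is affine covariant and invariant under Euclidean motions.

**Theorem 2 (one previous iterate suffices)** *Let $F\in\mathcal F_\omega$, and let $L$ be the length of the Newton path from $x^0$. At most $13\,\omega L$ steps of (9) have $t^k<1$. All later steps are full Newton steps, and $x^k\to x^\star$ quadratically.*

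**Proof.** Scale to $\omega=1$. By (9), $Y^{k+1}=(1-t^k)Y^k$, so the points $\bar x^k=F^{-1}(Y^k)$ lie in order on the Newton path. Let $d^k=x^{k+1}-x^k$ and $\alpha_k=\|J(x^k)^{-1}(F(x^k)-Y^k)\|$. Taylor's formula and (2) give

$$\|d^k\|\le\alpha_k+\tfrac18,\qquad \alpha_{k+1}\le\tfrac12e^{\|d^k\|}\|d^k\|^2 .$$

Since $\alpha_0=0$, induction gives $\alpha_k\le1/64$.

The arc length $\ell$ of the preimage of the segment from $F(x^k)$ to $Y^k$, parametrized over $[0,1]$, satisfies $\ell'\le\alpha_ke^\ell$ by (2). Hence $\|x^k-\bar x^k\|\le-\log(1-\alpha_k)\le1/63$. If $t^k<1$, then $\|d^k\|\ge7/64$, and so

$$\|\bar x^{k+1}-\bar x^k\|\ge\tfrac7{64}-\tfrac2{63}>\tfrac1{13}.$$

This bounds the number of damped steps. After the first step with $t^k=1$, all further $Y^k$ vanish. Then $\alpha_k=\|\Delta x^k\|$ and $\alpha_{k+1}\le\alpha_k^2$. □

Most of the other hypotheses of Theorem 1 are indispensable as well.

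1. Without affine covariance, the Armijo search on $\|F\|^2$ converges for all $F\in\mathcal F_\omega$ and needs no memory.
2. Without (A1), each step may follow the Newton path exactly over a length $1/\omega$, or to its end. This is the limiting case of infinitely many back projections.
3. Without (A2), a single step may run (9) up to and including its first full step.

## 7. CONCLUSIONS

The change of level function from step to step has long prevented a descent proof for affine covariant Newton methods. For $n\ge3$, Theorem 1 shows that no other proof can take its place within the class of Definition 1. Sharper monotonicity tests, further back projections, higher order and different search directions all fail on some diffeomorphism, even when $\omega$ is known.

The cause is the restart of the homotopy. A restart forgets which Newton path was being followed, and finitely many evaluations cannot prevent a change of path. Keeping the previous iterate, as in (9), preserves this information exactly.

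The theorem provides one initial point and state for each method. It does not assert failure on a set of positive measure, and it does not treat $n=2$, randomized methods, or methods without the symmetry (A3).
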